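\documentclass[journal,12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\def\Prob{\mathbb{P}}
\def\E{\mathbb{E}}
\def\X{\mathcal{X}}
\def\Y{\mathcal{Y}}
\def\one{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Poi}{Poi}

\begin{document}

\title{Relaxed Local Privacy Is Equivalent to\\ Strict Privacy plus $\delta n$ Direct Answers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine what the parameter $\delta$ is worth in randomised response. Every $(\epsilon,\delta)$-differentially private survey of $n$ randomly sampled respondents, with adaptively chosen questions, can be emulated from $O(n)$ strictly $\epsilon$-private replies and $O(\delta n+\ell)$ unrandomised answers, with total variation error $e^{-\ell}$. The constants are absolute, $\epsilon$ is unchanged, and $\epsilon$, $\delta$ and the alphabets are unrestricted. A converse holds, so the two models have the same sample complexity, up to constants, for every statistical task at constant error probability. Earlier reductions to strict privacy require $\delta n$ to be small. As applications, we find the optimal order of the sample size for simple hypothesis testing and for uniformity testing, for every $\delta$. When $\epsilon\le1$, Warner's mechanism is the only private mechanism the emulation needs.
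\end{abstract}

\section{Introduction}

\subsection{Background}
\IEEEPARstart{R}{andomised} Response (RR) began in 1965 with Warner's observation that a population proportion can be estimated even if each respondent gives the wrong answer with a known probability \cite{War65}. Its modern form is local differential privacy \cite{KLN11,DJW18}. Strict privacy allows the probability of any set of replies to change by a factor $e^\epsilon$ when the truthful answer changes. Relaxed privacy also allows an additive change of $\delta$ \cite{DKM06}.

Holohan, Leith and Mason \cite{HLM} asked how a surveyor should use this extra freedom. For a yes/no attribute and a yes/no reply, they found that the best mechanism is always one of two kinds. One is symmetric, like Warner's. The other ignores $\epsilon$ and lets a respondent in the minority reveal the truth with probability $\delta$.

This suggests a general question. Are strict randomisation and occasional disclosure the only two resources that relaxed privacy provides, whatever the data and whatever the surveyor wants to learn? With three or more possible answers there are relaxed mechanisms that cannot be obtained from any mixture of the two (Example~\ref{eg:avoid}). We show that, for whole surveys, the answer is nevertheless yes.

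\subsection{Our Results}
Our main result, Theorem~\ref{th:main}, makes the following equivalence precise:
\[
n\text{ replies at }(\epsilon,\delta)
\quad\longleftrightarrow\quad
\Theta(n)\text{ replies at }(\epsilon,0)\ \text{ and }\ \Theta(\delta n)\text{ direct answers}.
\]
The emulation reproduces the distribution of the entire survey record, and it needs no knowledge of the population. Upper and lower bounds therefore pass between the two models for every task (Corollary~\ref{cr:task}).

We use this to solve two testing problems for all $\delta$. For two simple hypotheses, the better of the two resources is optimal alone. For uniformity testing, combining them can be polynomially better than using either, and we find the exact order of the gain. Finally, we show that for $\epsilon\le1$ every relaxed survey reduces to Warner's mechanism and direct questioning.

\subsection{Related Work}
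For binary data, Kairouz, Oh and Viswanath \cite{KOV16} showed that every $(\epsilon,\delta)$-private mechanism is a post-processing of one which discloses with probability $\delta$ and otherwise applies Warner's mechanism. For larger alphabets, there are results on frequency estimation with one-bit replies \cite{NTL}, on extreme mechanisms for small input sizes \cite{RVKS}, and on the contraction of divergences \cite{AAC21,NGH}.

The closest general results are those of Bun, Nelson and Stemmer \cite{BNS19} and their extension by Cheu et al.\ \cite{CSU19}. These replace relaxed privacy by strict privacy at a constant multiple of $\epsilon$, provided that $\delta$ is well below $1/n$. They apply to fixed datasets, whereas we assume random sampling. They cover the range in which $\delta$ gives essentially no advantage. Our subject is the remaining range.

Models combining local reports with a small trusted sample were introduced in \cite{AKZ17}, and the benefit of combining the two was studied in \cite{BKN20}. There the small sample is protected by central differential privacy, while here it is unprotected. Testing under strict local privacy is treated in \cite{PAJL,ACFT19,AMJ20,ACL22}.

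Three of our tools are borrowed. Rejection sampling from the reply distribution of a fixed input goes back to \cite{KLN11}; see also \cite{BNS19,JMNR19}. The reuse of a Poisson sample is the soft local time construction of Popov and Teixeira \cite{PT15}. We also use the coin simulation theorem of Nacu and Peres \cite{NP05}.

\subsection{Structure of Paper}
Sections~\ref{sc:rr} and~\ref{sc:dp} define surveys and their privacy, and Section~\ref{sc:prelim} collects three tools. Section~\ref{sc:strict} isolates the part of a mechanism that strict privacy can reproduce. The main theorem is proved in Section~\ref{sc:main}, applied to testing in Section~\ref{sc:test} and specialised to Warner's mechanism in Section~\ref{sc:warner}. Section~\ref{sc:conc} concludes.

\section{Randomised Response}\label{sc:rr}

\subsection{Introduction}
Truthful answers lie in a set $\X$ and replies in a set $\Y$. Both are standard Borel spaces, although every difficulty is already present when they are finite. Respondents are sampled with replacement, so their truthful answers are independent with a common unknown distribution $P$. A \emph{direct answer} is an unrandomised draw from $P$.

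We write $u_+=\max\{u,0\}$ and $\TV$ for total variation distance. The letters $C$ and $c$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants.

\subsection{Generalised RR Model}
A \emph{design} is a Markov kernel $Q$ from $\X$ to $\Y$. A respondent with truthful answer $x$ replies according to $Q_x$, so a random respondent replies according to $QP=\int Q_x\,P(dx)$.

\begin{definition}[Survey]
In a survey of size $n$, the surveyor draws a random seed and then questions $n$ respondents in turn, once each. Each design is a measurable function of the seed and the earlier replies. The record consists of the seed and all replies.
\end{definition}

This is the sequentially interactive model of \cite{DJW18}, with public randomness.

\subsection{Emulation and Error}
\begin{definition}[Emulation]
One survey emulates another with error $\eta$ if there is a measurable function of the first record, not depending on $P$, whose distribution is within total variation $\eta$ of that of the second record for every $P$.
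\end{definition}

Any decision rule for the second survey then gives one for the first, and its probability of failure increases by at most $\eta$.

Some of our experiments may return nothing. We say that such an experiment has \emph{output measure} $\rho$ if it returns a value in $A$ with probability $\rho(A)$, for every measurable $A$.

\subsection{Warner's RR Model}
Fix $\epsilon\ge0$ and write $M=e^\epsilon$ throughout. The \emph{Warner question} for a set $A\subseteq\X$ has replies $0$ and $1$, with
\begin{equation}\label{eq:warner}
\Prob(\text{reply }1\mid x)=\frac{M^{\one\{x\in A\}}}{M+1}.
\end{equation}
If $\epsilon>0$, then $N$ such replies give an unbiased estimator of $P(A)$ with variance at most $(M+1)^2/(4N(M-1)^2)$.

\section{Differential Privacy}\label{sc:dp}

A design is \emph{$(\epsilon,\delta)$-private} if
\begin{equation}\label{eq:dp}
Q_x(A)\le M\,Q_{x'}(A)+\delta
\end{equation}
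for all $x,x'\in\X$ and all measurable $A\subseteq\Y$. It is \emph{$\epsilon$-private} if this holds with $\delta=0$, as it does for Warner questions. An \emph{$(\epsilon,\delta)$-survey} uses an $(\epsilon,\delta)$-private design for every value of the seed and the earlier replies.

\begin{definition}[Mixed Survey]
A mixed survey of size $(N,m)$ first collects $m$ direct answers. It then runs an $(\epsilon,0)$-survey of size $N$, whose designs may depend on those answers. The direct answers are part of its record.
\end{definition}

The next example shows why the binary result of \cite{KOV16} does not extend respondent by respondent.

\begin{example}\label{eg:avoid}
Suppose there are $k\ge3$ categories, and each respondent names a uniformly random category other than their own. This design is $(0,\frac1{k-1})$-private, and its reply always excludes one category with certainty. A strictly private reply excludes none, however large $\epsilon$ is. Hence the design is not a post-processing of any mixture of disclosure and a strictly private design, unless disclosure has probability one.
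\end{example}

In this example $\delta$ is spent on suppressing replies. Reproducing such suppression for $n$ respondents from only about $\delta n$ direct answers is the main difficulty.

\section{Preliminary Results}\label{sc:prelim}

The first tool is an identity in two real variables. For $a\ge0$, define the truncations
\[
\overline a=\min\{\max\{a,1\},M\},\qquad
\underline a=\min\{\max\{a,1/M\},1\}.
\]
Checking the four ranges of $a$ gives
\begin{equation}\label{eq:clip}
a=\overline a+\underline a-1+(a-M)_+-\tfrac1M(1-Ma)_+ .
\end{equation}
Let $\nu$ be the uniform distribution on $[1/M,1]$ (a point mass if $M=1$), and put
\begin{equation}\label{eq:W}
W(a,b)=\frac1M\int M^{\one\{a>Ms\}}\,M^{\one\{b>s\}}\,\nu(ds).
\end{equation}
Each factor in the integrand varies by a ratio of at most $M$. Later, each will be supplied by one $\epsilon$-private respondent.

\begin{lemma}\label{lm:W}
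For all $a,b\ge0$,
\begin{equation}\label{eq:Wid}
W(a,b)=\overline a+\underline b-1-\left(1-\tfrac1M\right)(\overline a-M\underline b)_+ .
\end{equation}
Moreover, $1/M\le W(a,b)\le\max\{1,a\}$ and $(\overline a-M\underline b)_+\le(a-Mb)_+$.
\end{lemma}

\begin{proof}
If $M=1$, both sides of (\ref{eq:Wid}) equal $1$. Otherwise, let $I=\one\{a>Ms\}$ and $J=\one\{b>s\}$. Then
\[
M^IM^J=1+(M-1)J+M(M-1)I-(M-1)^2I(1-J).
\]
The $\nu$-integrals of $J$, $I$ and $I(1-J)$ are, respectively,
\[
\frac{M\underline b-1}{M-1},\qquad\frac{\overline a-1}{M-1},\qquad\frac{(\overline a-M\underline b)_+}{M-1}.
\]
Substitution gives (\ref{eq:Wid}). The lower bound on $W$ follows from (\ref{eq:W}) and the upper bound from (\ref{eq:Wid}). Finally, if $\overline a>M\underline b$, then $\overline a>1$ and $\underline b<1$, so $\overline a\le a$ and $\underline b\ge b$.
\end{proof}

The second tool lets one collection of direct answers serve many adaptive queries. The \emph{pool} is a Poisson process $\Pi$ on $\X\times(0,\infty)$ with intensity $P(dx)\,du$. We refer to $u$ as the height of a point.

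A sequence of \emph{calls} specifies functions $g_1,g_2,\ldots:\X\to[0,2]$. Put $U_t=g_1+\dots+g_t$ and $U_0=0$. Call $t$ inspects the region
\[
\{(x,u):U_{t-1}(x)<u\le U_t(x)\},
\]
and is \emph{empty} if this region contains no point of $\Pi$. Each $g_t$ may depend on the results of earlier calls and on randomness independent of $\Pi$.

\begin{lemma}\label{lm:pool}
\begin{enumerate}
\item[(a)] Given $g_t$, the earlier calls and the outside randomness, call $t$ is empty with probability $\exp(-\int g_t\,dP)$.
\item[(b)] Suppose that $\E[g_t(x)\mid g_1,\dots,g_{t-1}]\le\gamma$ for all $x$ and $t$. Let $r>0$ and $H=2\gamma T+2r$. The probability that the first $T$ calls find a point above height $H$ is at most $e^{-r}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We claim that the unexplored process
\[
\Pi_t=\{(x,u-U_t(x)):(x,u)\in\Pi,\ u>U_t(x)\}
\]
is distributed as $\Pi$, independently of the outside randomness and the first $t$ calls. Suppose this holds for $t-1$, and condition on the information that determines $g_t$. The parts of $\Pi_{t-1}$ below and above the graph of $g_t$ are independent Poisson processes. Shifting the upper part down by $g_t$ gives intensity $P(dx)\,du$ again. This proves the claim by induction, and (a) follows.

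The same argument shows that the expected number of points found above height $H$ is $\int\E(U_T(x)-H)_+\,P(dx)$. Since $e^{v/2}\le1+v$ on $[0,2]$, we have $\E e^{U_T(x)/2}\le e^{\gamma T}$ for each $x$. Since $v_+\le e^{v/2}$ for all real $v$, the expected number is at most $e^{\gamma T-H/2}=e^{-r}$.
\end{proof}

No union bound over $\X$ is taken here, which is why our constants will not depend on the alphabet.

The third tool is a coin. Define the entire function
\begin{equation}\label{eq:f}
f(\beta)=\int_0^1e^{-2\beta u}\,du-\frac12,
\qquad\text{so that}\qquad
e^{-2\beta}+2\beta f(\beta)=1-\beta .
\end{equation}

\begin{lemma}\label{lm:coin}
There are an absolute constant $\tau>0$ and an algorithm with the following property. For every unknown $\beta\in[0,\frac12]$, given independent tosses with probability of heads $(1+2\beta)/4$, the algorithm accepts with probability $f(\beta)$. The number $V$ of tosses it uses satisfies $\E e^{\tau(V+3)}\le2$.
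\end{lemma}

\begin{proof}
Nacu and Peres \cite[Theorem~2 and the remark after Definition~1]{NP05} prove the following. If $\phi$ is real analytic on a closed interval $I\subset(0,1)$ and takes values in $(0,1)$, then a $\phi(p)$-coin can be simulated from a $p$-coin for all $p\in I$. The number of tosses has an exponential tail, uniformly in $p\in I$.

Apply this to $\phi(p)=f(2p-\frac12)$ on $[\frac14,\frac12]$, where $\frac12-\frac1e\le\phi\le\frac12$. Then take $\tau$ small enough.
\end{proof}

\section{Emulation by $\epsilon$-Differential Privacy Alone}\label{sc:strict}

Let $Q$ be an $(\epsilon,\delta)$-private design. Fix $x_0\in\X$, put $\mu=Q_{x_0}$, and take the Lebesgue decompositions
\[
Q_x=q_x\,\mu+S_x,\qquad S_x\perp\mu .
\]
As the spaces are standard Borel, $q_x(y)$ can be chosen jointly measurable in $x$, $y$ and any history on which $Q$ depends. Define
\[
h_x(y)=(1-Mq_x(y))_+\in[0,1],
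\]
which measures how far the answer $x$ suppresses the reply $y$ beyond what strict privacy allows. Define also the measure
\[
R_{x,x'}=S_x+\left[(q_x-M)_++\left(1-\tfrac1M\right)\left(\overline{q_x}-M\underline{q_{x'}}\right)_+\right]\mu .
\]
The surveyor knows all of these objects. With $X,X'$ independent draws from $P$, the following two functions are unknown:
\[
w(y)=\E\,W(q_X(y),q_{X'}(y)),\qquad\beta(y)=\E\,h_X(y).
\]

\begin{lemma}\label{lm:decomp}
The reply distribution is
\begin{equation}\label{eq:decomp}
QP=(w-\beta/M)\,\mu+\E R_{X,X'} .
\end{equation}
For all $x,x',x''\in\X$,
\begin{equation}\label{eq:mass}
R_{x,x'}(\Y)\le2\delta,\qquad
\int h_x\,d\mu\le\delta,\qquad
\int W(q_x,q_{x'})\,h_{x''}\,d\mu\le2\delta .
\end{equation}
\end{lemma}

\begin{proof}
Put $a=q_X(y)$ in (\ref{eq:clip}) and take expectations. Replace $\E\,\underline{q_X}$ by the equal quantity $\E\,\underline{q_{X'}}$, and apply (\ref{eq:Wid}). Adding the singular parts gives (\ref{eq:decomp}).

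Let $\Y_0$ be a $\mu$-null set carrying $S_x$ and $S_{x'}$. Apply (\ref{eq:dp}) to the pair $(x,x')$ and the set $\{q_x>Mq_{x'}\}\setminus\Y_0$, and then to the pair $(x,x_0)$ and the set $\{q_x>M\}\cup\Y_0$. This gives
\begin{equation}\label{eq:hockey}
\int(q_x-Mq_{x'})_+\,d\mu\le\delta,\qquad
S_x(\Y)+\int(q_x-M)_+\,d\mu\le\delta .
\end{equation}
With Lemma~\ref{lm:W}, these prove the first bound in (\ref{eq:mass}). The second is the first inequality of (\ref{eq:hockey}) for the pair $(x_0,x)$. For the third, we integrate
\begin{align*}
W(q_x,q_{x'})\,h_{x''}
&\le\max\{1,q_x\}\,(1-Mq_{x''})_+\\
&\le(\max\{1,q_x\}-Mq_{x''})_+\\
&\le h_{x''}+(q_x-Mq_{x''})_+ .\qedhere
\end{align*}
\end{proof}

The main term $w\mu$ can be sampled under strict privacy.

\begin{lemma}[Pair Experiment]\label{lm:pair}
There is an experiment on two respondents, using $\epsilon$-private designs, whose output measure is $\theta w\mu$ for every $P$, where $\theta=\frac{M}{2(M+1)}\in[\frac14,\frac12]$.
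\end{lemma}

\begin{proof}
The first respondent, holding $x$, replies $(y,s)$ with density
\[
\tfrac12M^{\one\{q_x(y)>Ms\}}
\]
with respect to $\mu\otimes\nu$, and otherwise replies ``pass''. The density has total mass $\frac12\int\overline{q_x}\,d\mu$. Since $0\le\overline a-1\le(1-1/M)a$ and $\int q_x\,d\mu\le1$, the probability of passing lies in $[\frac1{2M},\frac12]$. Both the density and this probability therefore vary with $x$ by a ratio of at most $M$, so the design is $\epsilon$-private.

After a reply $(y,s)$, put the Warner question for $\{x':q_{x'}(y)>s\}$ to the second respondent. Return $y$ if the reply is $1$, and return nothing in all other cases. By (\ref{eq:warner}) and (\ref{eq:W}), the output measure is $\theta w\mu$.
\end{proof}

When $\delta n$ is small, the other terms of (\ref{eq:decomp}) can be discarded. We record this case for later use.

\begin{lemma}\label{lm:small}
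For $n,\ell\ge1$, every $(\epsilon,\delta)$-survey of size $n$ is emulated with error $3\delta n+e^{-\ell}$ by an $(\epsilon,0)$-survey of size at most $C(n+\ell)$.
\end{lemma}

\begin{proof}
We may assume $\delta\le\frac13$. By Lemma~\ref{lm:decomp}, the signed measure $QP-w\mu$ has norm at most $3\delta$, and $|1-\int w\,d\mu|\le2\delta$. The pair experiment therefore returns a value with probability at least $\frac1{12}$. The conditional distribution of that value is within total variation $3\delta$ of $QP$.

Generate each reply in turn by repeating the experiment for the appropriate design. Coupling the replies one at a time gives error at most $3\delta n$. By Chernoff's bound, $\lceil96(n+\ell)\rceil$ experiments produce $n$ replies except with probability $e^{-\ell}$.
\end{proof}

\section{Emulation for Arbitrary $(\epsilon,\delta)$}\label{sc:main}

In general the other terms of (\ref{eq:decomp}) must be reproduced too. The obstacle is the negative term. We first write
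\begin{equation}\label{eq:split}
w-\beta/M=w(1-\beta)+\beta(w-1/M),
\end{equation}
where both terms on the right are non-negative. The first calls for keeping an output $y$ of the pair experiment with probability $1-\beta(y)$. We cannot afford a fresh direct answer for every such decision. Instead, the pool will keep $y$ with probability $e^{-2\beta(y)}$, and a rarely used branch will restore the difference by means of (\ref{eq:f}).

\subsection{Preliminary Lemmas}
In this subsection $\delta\le\frac1{10}$. Lemma~\ref{lm:coin} needs $\beta(y)\le\frac12$, so we screen replies using a \emph{control sample} of direct answers $X^\circ_1,\dots,X^\circ_L$. Put
\[
\hat\beta=\frac1L\sum_{i=1}^Lh_{X^\circ_i},\qquad
G=\{y:\hat\beta(y)\le\tfrac14\},\qquad
G^*=G\cap\{y:\beta(y)\le\tfrac12\}.
\]
The surveyor knows $G$. The set $G^*$ is used only in the analysis.

Let $\Gamma$ be either $G$ or $G^*$. For a triple $z=(x,x',x'')$, write $W=W(q_x,q_{x'})$ and define the non-negative measures
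\begin{align*}
A_z&=R_{x,x'}+\big[h_{x''}(W-1/M)+\one_{\Gamma^c}\,W(1-h_{x''})\big]\mu,\\
B_z&=2\,\one_\Gamma\,Wh_{x''}\,\mu .
\end{align*}

\begin{lemma}\label{lm:three}
For every control sample and every $z$, $A_z(\Y)+B_z(\Y)\le20\delta$. If $Z$ is a triple of fresh direct answers, then, with the control sample held fixed,
\begin{equation}\label{eq:three}
QP=\one_\Gamma\,e^{-2\beta}w\,\mu+\E A_Z+f(\beta)\,\E B_Z .
\end{equation}
\end{lemma}

\begin{proof}
By (\ref{eq:mass}), the first two terms of $A_z$ each have mass at most $2\delta$, and $B_z$ has mass at most $4\delta$. Both $\hat\beta$ and $\beta$ are averages of functions $h_x$, and $\one_{\Gamma^c}\le4\hat\beta+2\beta$. So the last term of $A_z$ has mass at most $12\delta$.

By the independence of the three answers and by (\ref{eq:f}),
\begin{align*}
\E A_Z&=\E R_{X,X'}+\big[\beta(w-1/M)+\one_{\Gamma^c}\,w(1-\beta)\big]\mu,\\
f(\beta)\,\E B_Z&=\one_\Gamma\,w\,(1-\beta-e^{-2\beta})\,\mu .
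\end{align*}
Now (\ref{eq:three}) follows from (\ref{eq:decomp}) and (\ref{eq:split}).
\end{proof}

A \emph{trial} for the design $Q$ takes one of three branches.
\begin{enumerate}
\item \emph{Private branch}, with probability $\frac12$. Run the pair experiment. If it returns $y\in\Gamma$, call the pool with the function $x\mapsto2h_x(y)$, and output $y$ if the call is empty.
\item \emph{Direct branch}, with probability $10\theta\delta\le\frac12$. Take a triple $z$ of fresh direct answers. Make a single draw which gives a value $y$ labelled A with measure $A_z/(20\delta)$, a value $y$ labelled B with measure $B_z/(20\delta)$, and otherwise nothing. A value labelled A is output. A value labelled B is output if the algorithm of Lemma~\ref{lm:coin} accepts. Each toss for that algorithm uses a fresh direct answer $X$ and shows heads with probability $(1+2h_X(y))/4$.
\item With the remaining probability, do nothing.
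\end{enumerate}
All trials share one control sample and one pool. The \emph{past} of a trial consists of the seed, the control sample and everything observed in earlier trials. It does not include the unexplored part of the pool.

\begin{lemma}\label{lm:trial}
Let $\Gamma=G^*$, and let the design $Q$ be determined by the past. Conditionally on the past:
\begin{enumerate}
\item[(a)] the trial has output measure $\frac\theta2QP$;
\item[(b)] the function $g$ with which it calls the pool (zero if there is no call) satisfies $\E g(x)\le2\theta\delta$ for every $x$;
\item[(c)] the number $V'$ of fresh direct answers it uses satisfies $\E e^{\tau V'}\le1+10\theta\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemmas~\ref{lm:pair} and~\ref{lm:pool}(a), the private branch contributes the measure $\frac\theta2\one_\Gamma e^{-2\beta}w\mu$. Values labelled B lie in $G^*$, so Lemma~\ref{lm:coin} applies to them. The direct branch therefore contributes $\frac\theta2(\E A_Z+f(\beta)\E B_Z)$. This is also true when $\delta=0$, since then $A_z=B_z=0$. Now (\ref{eq:three}) gives (a).

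For (b), we have $\E g(x)\le\frac\theta2\int2h_xw\,d\mu\le2\theta\delta$ by (\ref{eq:mass}). For (c), only the direct branch uses fresh direct answers, and on that branch $\E e^{\tau V'}\le2$.
\end{proof}

\subsection{Main Result}

\begin{theorem}\label{th:main}
There is an absolute constant $C$ such that the following hold for all $\epsilon\ge0$, $\delta\in[0,1]$ and $n,\ell\ge1$.
\begin{enumerate}
\item[(a)] Every $(\epsilon,\delta)$-survey of size $n$ is emulated with error $e^{-\ell}$ by a mixed survey, with the same $\epsilon$, of size $(N,m)$ where
\[
N\le512\,n,\qquad m\le C(\delta n+\ell).
\]
\item[(b)] If $\delta>0$, every mixed survey of size $(N,m)$ is emulated with error $e^{-\ell}$ by an $(\epsilon,\delta)$-survey of size $N+\lceil(2m+8\ell)/\delta\rceil$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) If $\delta>\frac1{10}$ or $\ell>n$, the surveyor can take $n$ direct answers and apply the designs to them. So assume $\delta\le\frac1{10}$ and $\ell\le n$, and set
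\[
r=\ell+3,\qquad T=\lceil64n/\theta\rceil,\qquad
L=\lceil8(\delta n+r+6)\rceil,\qquad H=4\theta\delta T+2r .
\]
Note that $\theta T\le65n$ and $r\le4n$.

\emph{The ideal process.} Draw the seed of the given survey and a control sample of size $L$. Run trials with $\Gamma=G^*$, the full pool and unlimited direct answers. Treat each output as the next reply. Each trial uses the design that the given survey prescribes for the seed and the outputs so far. After the $n$th output, keep the last design and ignore further outputs.

By Lemma~\ref{lm:trial}(a), the seed and the first $n$ outputs have exactly the distribution of the true record. The conditional distribution of the result of a trial depends on the past only through the current design. Consequently, \emph{the sequence of designs is independent of the control sample}.

\emph{The real process.} The surveyor runs $T$ such trials, with three changes:
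\begin{itemize}
\item $G$ is used in place of $G^*$;
\item only the pool points of height at most $H$ are present, and these are built from a $\Poi(H)$ number of direct answers with independent uniform heights;
\item the process stops, with an arbitrary result, if the pool needs more than $2H+r$ direct answers or the direct branches need more than $(650\delta n+r)/\tau$.
\end{itemize}
The result is also arbitrary if there are fewer than $n$ outputs. This process uses no knowledge of $P$, and all its direct answers can be collected at the start. It is a mixed survey with $N=2T\le512n$ and
\[
m\le L+2H+r+(650\delta n+r)/\tau\le C(\delta n+\ell).
\]

\emph{Coupling.} Run both processes with the same randomness for as long as they agree. Their results coincide unless one of five events occurs within $T$ trials. The first four concern the ideal process only.

\begin{enumerate}
\item There are fewer than $n$ outputs. The number of outputs is binomial with mean at least $32n$, so this has probability at most $e^{-4n}\le e^{-r}$.
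\item A call finds a point above height $H$. By Lemmas~\ref{lm:trial}(b) and~\ref{lm:pool}(b), this has probability at most $e^{-r}$.
\item There are more than $2H+r$ points below height $H$. This has probability at most $e^{(e-1)H-2H-r}\le e^{-r}$.
\item The direct branches use more than $(650\delta n+r)/\tau$ answers. By Lemma~\ref{lm:trial}(c), this has probability at most $e^{10\theta\delta T-650\delta n-r}\le e^{-r}$.
\item Using $G$ in place of $G^*$ changes the course of a trial.
\end{enumerate}

To bound the fifth event, let $D=G\setminus G^*$ for the current design of the ideal process. The private branch is affected only if it draws $y\in D$, which has probability $\frac\theta2\int_Dw\,d\mu$.

In the direct branch, the two versions of $A_z$ differ by $\one_DW(1-h_{x''})\mu$, and the two versions of $B_z$ differ by $2\one_DWh_{x''}\mu$. The labelled draws can therefore be coupled to disagree with probability at most $2\int_DW\,d\mu/(20\delta)$. Averaging over $z$ and multiplying by $10\theta\delta$ gives $\theta\int_Dw\,d\mu$.

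Since $\beta>\frac12$ on $D$, a given trial is the first to be affected with probability at most
\[
3\theta\,\E\int w\beta\,\one\{\beta>\tfrac12,\ \hat\beta\le\tfrac14\}\,d\mu,
\]
where the expectation is under the ideal process. There the design is independent of the control sample. We may thus fix the design and $y$, and bound the expectation of the indicator by $e^{-L/8}$, using Hoeffding's inequality. Also $\int w\beta\,d\mu\le2\delta$ by (\ref{eq:mass}). The fifth event therefore has probability at most
\[
6\theta\delta Te^{-L/8}\le390\,\delta n\,e^{-\delta n-r-6}\le e^{-r}.
\]
The total error is at most $5e^{-r}\le e^{-\ell}$.

(b) Ask each of the first $\lceil(2m+8\ell)/\delta\rceil$ respondents to disclose with probability $\delta$, and otherwise to pass. This design is $(0,\delta)$-private, and the disclosed values are independent draws from $P$. By Chernoff's bound there are at least $m$ of them, except with probability $e^{-\ell}$. Use the first $m$ as the direct answers and question the remaining $N$ respondents as the mixed survey does.
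\end{proof}

\textbf{Remark:} The same $\epsilon$ appears in both directions, and the constants do not depend on it. This matters for large $\epsilon$, where optimal sample sizes can vary as $e^{-\epsilon}$, so that even doubling $\epsilon$ would destroy the equivalence.

A \emph{task} consists of a family of distributions $P$ and, for each of them, a measurable set of correct decisions. A survey solves the task with error $\gamma$ if some decision rule fails with probability at most $\gamma$ for every $P$ in the family. For $\delta>0$, let $n(\gamma)$ be the least size of an $(\epsilon,\delta)$-survey that does so. Let $\kappa(\gamma)$ be the least value of the \emph{cost} $N+m/\delta$ among mixed surveys that do so.

\begin{corollary}\label{cr:task}
For every $\eta\in(0,1)$ there is $C_\eta$, depending only on $\eta$, such that for every task and all $\epsilon\ge0$, $\delta\in(0,1]$ and $\gamma\ge0$,
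\[
\kappa(\gamma+\eta)\le C_\eta\,n(\gamma),\qquad n(\gamma+\eta)\le C_\eta\,\kappa(\gamma).
\]
\end{corollary}

\begin{proof}
Take $\ell=1+\log(1/\eta)$, so that $e^{-\ell}\le\eta/2$. For the first inequality, we may assume that $n=n(\gamma)$ is finite and positive. If $3\delta n\le\eta/2$, use Lemma~\ref{lm:small}. Otherwise $1/\delta<6n/\eta$, and Theorem~\ref{th:main}(a) gives cost at most $512n+C(n+6\ell n/\eta)$.

For the second, a mixed survey with $m=0$ is already an $(\epsilon,\delta)$-survey. If $m\ge1$, Theorem~\ref{th:main}(b) gives size at most $N+(3+8\ell)m/\delta$.
\end{proof}

\section{Optimal Sample Sizes for Testing}\label{sc:test}

In this section $n_{\epsilon,\delta}$ denotes the least size of an $(\epsilon,\delta)$-survey that solves the stated problem with error $\frac13$. We apply Corollary~\ref{cr:task} with $\eta=\frac1{12}$.

\subsection{Simple Hypotheses}
Let $P_0\ne P_1$, and let $d_H^2=\int(\sqrt{dP_0}-\sqrt{dP_1})^2$. The strict case of the following problem is studied in \cite{PAJL}.

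\begin{theorem}\label{th:simple}
For testing $P_0$ against $P_1$, and all $\epsilon\ge0$ and $\delta\in(0,1]$,
\[
n_{\epsilon,\delta}\asymp\min\left\{n_{\epsilon,0},\ \frac1{\delta\,d_H^2}\right\}.
\]
\end{theorem}

\begin{proof}
The likelihood ratio test has error $\frac14$ with $C/d_H^2$ direct answers. Together with $n_{\epsilon,\delta}\le n_{\epsilon,0}$, this gives the upper bound.

Conversely, some mixed survey has error $\frac5{12}$ and cost $N+m/\delta\le Cn_{\epsilon,\delta}$. If $md_H^2>\frac1{576}$, the lower bound follows. Otherwise $\TV(P_0^m,P_1^m)\le(md_H^2)^{1/2}\le\frac1{24}$. The surveyor can then replace the direct answers by simulated draws from $P_0$. This gives an $(\epsilon,0)$-survey of size $N$ with error $\frac{11}{24}$. A majority vote over a constant number of repetitions shows that $n_{\epsilon,0}\le CN$.
\end{proof}

\subsection{Uniformity}
Now let $\X=\{1,\dots,k\}$, with uniform distribution $P_{\rm u}$. The problem is to distinguish $P=P_{\rm u}$ from $\TV(P,P_{\rm u})\ge\alpha$. At any fixed positive error probability, it can be solved with $O(\sqrt k/\alpha^2)$ direct answers \cite{Pan08,VV17}. For $0<\epsilon\le1$, it can also be solved by an $(\epsilon,0)$-survey of size $O(k/(\alpha^2\epsilon^2))$ \cite{ACFT19}. Relaxed privacy has a third regime.

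\begin{theorem}\label{th:unif}
For $k\ge2$, $0<\alpha\le\frac16$ and $\epsilon,\delta\in(0,1]$, we have $n_{\epsilon,\delta}\asymp n_*$, where
\[
n_*=\min\left\{\frac k{\alpha^2\epsilon^2},\ \ \frac{\sqrt k}{\alpha^2\delta},\ \
\max\left\{\Big(\frac k{\alpha^2\epsilon\delta}\Big)^{2/3},\ \frac{\sqrt k}{\alpha^2\epsilon\sqrt\delta}\right\}\right\}.
\]
\end{theorem}

\begin{proof}
For real $N,m\ge0$, put $\lambda=m/k$, $\psi=\min\{\lambda,\sqrt\lambda\}$ and
\[
\Phi(N,m)=\max\left\{\frac{N\epsilon^2\alpha^2}k,\ \frac{m\alpha^2}{\sqrt k},\ N\epsilon^2\alpha^4\psi^2\right\}.
\]
Then $\Phi$ is non-decreasing in each argument, $\Phi(n_*,\delta n_*)=1$, and $\Phi(tn_*,t\delta n_*)\le t$ for $0\le t\le1$.

\emph{Lower bound.} By Corollary~\ref{cr:task}, it suffices to show that a mixed survey with error $\frac5{12}$ has $\Phi=\Phi(N,m)\ge c$. We may assume $\Phi\le\frac19$. We use the alternatives of \cite{Pan08} and track the posterior, in the manner of \cite{ACL22}.

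Let $k'=\lfloor k/2\rfloor$ and $a=\alpha k/k'\le3\alpha\le\frac12$. For $\xi\in[-1,1]^{k'}$, let $P_\xi$ give masses $(1+a\xi_j)/k$ and $(1-a\xi_j)/k$ to $2j-1$ and $2j$, and mass $1/k$ to any remaining point. Draw $\xi$ uniformly from $\{-1,1\}^{k'}$, so that $\TV(P_\xi,P_{\rm u})=\alpha$. Let $\mathcal D$ be the relative entropy of the record under this mixture with respect to the record under $P_{\rm u}$. Error $\frac5{12}$ forces $\mathcal D\ge\frac1{18}$, by Pinsker's inequality. Our upper bound on $\mathcal D$ holds for each value of the seed, so we fix the seed.

With $\xi'$ an independent copy of $\xi$, the bound $\KL\le\log(1+\chi^2)$ shows that the direct answers contribute at most
\[
\log\E\left(1+\tfrac{2a^2}k\,\xi\cdot\xi'\right)^m\le k'\log\cosh\tfrac{2ma^2}k\le\frac{m^2a^4}k .
\]
For an $\epsilon$-private design and $\epsilon\le1$, Theorem~1 of \cite{DJW18} gives
\begin{equation}\label{eq:djw}
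\KL(QP\,\|\,QP')\le4(e^\epsilon-1)^2\TV(P,P')^2\le12\epsilon^2\TV(P,P')^2 .
\end{equation}
Let $b_t$ be the posterior mean of $\xi$ given the direct answers $X^m$ and the first $t$ replies $Y^t$. The next respondent has conditional distribution $P_{b_t}$, which is at distance $a\|b_t\|_1/k$ from $P_{\rm u}$. By the chain rule,
\begin{equation}\label{eq:chain}
\mathcal D\le\frac{m^2a^4}k+\frac{12\epsilon^2a^2}{k^2}\sum_{t=0}^{N-1}\E\|b_t\|_1^2 .
\end{equation}

Let $D_j$ be the count of $2j-1$ minus the count of $2j$ in $X^m$. Given $X^m$, the coordinates of $\xi$ are independent, and $|b_{0,j}|=|\tanh(D_j\operatorname{artanh}a)|\le2a|D_j|$. We have $\sum_j|D_j|\le m$. We also have $\E D_j^2\le2\lambda+4a^2\lambda^2\le6\lambda$, because $a^2\lambda\le9\Phi\le1$. Using the first fact when $\lambda\le1$, and the second with Cauchy--Schwarz otherwise,
\[
\E\|b_0\|_1^2\le6a^2k^2\psi^2 .
\]
Changing the sign of $\xi_j$ moves $P_\xi$ by $2a/k$ in total variation. Pinsker's inequality, conditional independence and (\ref{eq:djw}) give, in turn,
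\[
\E(b_{t,j}-b_{0,j})^2\le2I(\xi_j;Y^t\mid X^m)\le2I(\xi_j;Y^t\mid X^m,\xi_{-j})\le\frac{96N\epsilon^2a^2}{k^2}.
\]
In the last step we bounded the mutual information by the larger relative entropy between the two conditional distributions of $Y^t$, and used the chain rule. Hence $\E\|b_t-b_0\|_1^2\le24N\epsilon^2a^2$. Substituting in (\ref{eq:chain}),
\[
\mathcal D\le\frac{m^2a^4}k+144N\epsilon^2a^4\psi^2+576\Big(\frac{N\epsilon^2a^2}k\Big)^2\le C\Phi,
\]
and so $\Phi\ge c$.

\emph{Upper bound.} It suffices to give a mixed survey with error $\frac14$ and cost $O(n_*)$. Take $N=n_*$ and $m=\delta n_*$, and let $K>1$ be a large absolute constant. If either of the first two terms of $\Phi$ is at least $1/K$, one of the two known tests has cost $O(Kn_*)$. Otherwise the third term equals $1$, and it follows that
\[
k\alpha^2\psi^2\ge K,\qquad\alpha\psi\le1,\qquad m\ge k\psi^2\ge K .
\]
Take a $\Poi(m)$ number of direct answers. Let $A$ be the set of categories seen more than $\lambda$ times, and put $\Delta=P(A)-|A|/k$. Under $P_{\rm u}$ we have $\Delta=0$. We show that under every alternative, $\Delta\ge c\alpha^2\psi$ with probability at least $0.95$.

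Let $\sigma=\max\{1,\sqrt\lambda\}$ and $F(t)=\Prob(\Poi(t)>\lambda)$. For all $t\ge0$,
\begin{equation}\label{eq:F}
\begin{aligned}
|F(t)-F(\lambda)|&\ge c\min\{1,|t-\lambda|/\sigma\},\\
|t-\lambda|\,F(t)(1-F(t))&\le2\sigma\min\{1,|t-\lambda|/\sigma\}.
\end{aligned}
\end{equation}
For the first inequality, put $j=\lfloor\lambda\rfloor$, so that $F'(t)=e^{-t}t^j/j!$. It is enough that $F'(t)\ge c/\sigma$ when $|t-\lambda|\le\sigma/2$. If $\lambda<1$, then $F'(t)\ge e^{-3/2}$ there. If $\lambda\ge1$, Stirling's bound gives $F'(t)\ge e^{-(t-j)^2/t}/(e\sqrt j)$, and $(t-j)^2/t\le\frac92$ there. The second inequality is immediate for $|t-\lambda|\le\sigma$. Otherwise, Chebyshev's inequality bounds its left side by $t/|t-\lambda|\le1+\lambda/\sigma\le2\sigma$.

Put $d_x=P(x)-1/k$ and $J=\sum_x|d_x|\min\{1,m|d_x|/\sigma\}$. The counts are independent, $\sum_xd_x=0$, and $F$ is increasing. So (\ref{eq:F}) gives
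\[
\E\Delta=\sum_xd_x\big(F(mP(x))-F(\lambda)\big)\ge cJ,\qquad
\Var\Delta\le\frac{2\sigma}mJ=\frac{2J}{k\psi}.
\]
Since $\sum_x|d_x|\ge2\alpha$, the terms with $|d_x|\ge\alpha/k$ sum to at least $\alpha$. Hence $J\ge\alpha\min\{1,\alpha\psi\}=\alpha^2\psi$. Therefore $\Var\Delta/(\E\Delta)^2\le C/(k\alpha^2\psi^2)\le C/K$, and Chebyshev's inequality proves the assertion once $K$ is large enough.

Finally, put the Warner question for $A$ to $O(1/(\epsilon^2\alpha^4\psi^2))=O(N)$ respondents. This distinguishes $\Delta=0$ from $\Delta\ge c\alpha^2\psi$ with probability at least $0.95$. Capping the number of direct answers at $20m$ adds at most $0.05$ to the error. The total error is below $\frac14$, and the cost is $O(n_*)$.
\end{proof}

\begin{example}
Take $\epsilon=1$ and $\alpha=\delta=k^{-1/2}$, with $k\ge36$. Strictly private replies alone require a survey of size $\Theta(k^2)$. Disclosure alone also requires $\Theta(k^2)$. The optimal size is $\Theta(k^{7/4})$. It is attained by letting the disclosed answers select a single Warner question for the remaining respondents.
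\end{example}

\section{Emulation by Warner's Mechanism}\label{sc:warner}

Lastly, we restrict the private part of the mixed survey to the original mechanism of 1965.

\begin{theorem}\label{th:warner}
For $n,\ell\ge1$, every $(\epsilon,\delta)$-survey of size $n$ is emulated with error $e^{-\ell}$ using at most $Ce^\epsilon n$ Warner questions and $C(\delta n+\ell)$ direct answers. If the given survey uses the same design for every respondent, all the Warner questions can be chosen before any data are seen.
\end{theorem}

\begin{proof}
We change the pair experiment. The surveyor draws $(y,s)$ from $\mu\otimes\nu$. One respondent is given the Warner question for $\{x:q_x(y)>Ms\}$, and another the Warner question for $\{x:q_x(y)>s\}$. The value $y$ is returned if both reply $1$. By (\ref{eq:warner}) and (\ref{eq:W}), the output measure is $\theta w\mu$ with
\[
\theta=\frac M{(M+1)^2}\in\Big[\frac1{4M},\frac14\Big].
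\]
Apart from the final count of private replies, Section~\ref{sc:main} uses only $0<\theta\le\frac12$. Its proof therefore applies with $N=2\lceil64n/\theta\rceil\le Ce^\epsilon n$. If the design never changes, the pairs $(y,s)$ for all $T$ trials can be drawn in advance.
\end{proof}

\section{Conclusions}\label{sc:conc}

The two kinds of mechanism found in \cite{HLM} for one yes/no question reflect a general law. Up to constant factors in the sample size, relaxed local privacy provides strict privacy at the same $\epsilon$, together with direct questioning of a fraction $\delta$ of the sample, and nothing more. This holds for every $\delta$, every alphabet and every task.

We have not optimised the constants or considered the computational cost of the emulation. The results assume random sampling and one reply per respondent. They do not cover fully interactive surveys, in which a respondent may be questioned repeatedly.

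\end{document}
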